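# The Price of Robustness in Content Moderation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Dwork, Hays, Kleinberg and Raghavan, a platform permits a window of speech, and users participate when they like at least a $\theta$ fraction of the other participants. These authors asked how much of the best achievable community a window can keep if it must withstand $k$ unexpected arrivals or departures. We answer this question for their measure of size, which takes the worst case over the order in which users move. In general, one departure can leave every window with only a $2\theta-1$ fraction of the community, plus a constant, when $\theta>1/2$. This matches their guarantee. When $\theta\le 1/2$, one departure can leave only a constant number of users. The answer changes if all $n$ users start on the platform and are content, with distinct speech points and a common threshold. For each fixed $k\ge4$, the best possible guarantee is then $n-O(1)$ users when $\theta>1/2$, it is $n/2\pm O(1)$ users when $\theta<1/2$, and it is at most five users when $\theta=1/2$.

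## 1 Introduction

A platform writes its rules for the users it knows about, but those users change. A regular contributor may be harassed into leaving, or a few accounts may be created to disrupt a discussion. Because each person's willingness to participate depends on who else participates, such events can set off much larger ones. A cautious platform might therefore accept a smaller community in return for one that survives them.

Dwork, Hays, Kleinberg and Raghavan [3] call this sacrifice the *price of robustness*. In their model, speech lies on a line and the platform permits an interval, or *window*. If all participation thresholds are at least $\theta>1/2$, they show that some window keeps a $2\theta-1$ fraction of the largest compatible community, less $k$ users, after any $k$ arrivals or departures. Their examples showing that this is tight are populations on which every window already does badly *without* a shock, so the examples do not measure what robustness costs. They ask whether there is a nontrivial lower bound on the best robust window in terms of the best window [3, Appendix A].

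**The present work: tight bounds on the price of robustness.** In Section 3 we show that the general answer is no. Even when the unmoderated platform sustains a large community, deleting one user can reduce every window to a $2\theta-1$ fraction of it, or to a constant number of users if $\theta\le1/2$. This holds even if the platform may choose a new window after the deletion. It can happen to a platform that starts at equilibrium and to one that starts empty.

These collapses use many outsiders who are waiting to join. In Section 4 we consider platforms that already host the whole population, with every user content. For distinct speech points, a common threshold $\theta$ and a fixed shock size $k\ge4$, we determine the limiting fraction of users that can be guaranteed. The table shows both results.

| Guaranteed fraction of the best window's community | $\theta<1/2$ | $\theta=1/2$ | $\theta>1/2$ |
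|---|:-:|:-:|:-:|
| Arbitrary populations | $0$ | $0$ | $2\theta-1$ |
| Everyone present and content, distinct speech points | $1/2$ | $0$ | $1$ |

The second row is not monotone. A community of demanding users can be protected at almost no cost. A community of tolerant users can always keep about half its members, however small the fixed threshold is. A community whose users want to like at least half of what they see can be destroyed by four newcomers, whichever window is chosen. The positive results still hold with $o(n)$ outsiders.

Section 2 gives the model and Section 5 discusses extensions. Proofs are in Appendix A.

**Related work.** The closest work is [3], whose model generalizes Schelling's bounded neighborhood model [6]. We know of no later progress on its robustness question. We borrow three ideas from it: users who like speech on only one side of their own, chains of *spoilers* who join and then unravel, and narrowing a window to gain slack, which [3] does for one family of populations.

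Cascades of departures have also been studied through anchored and collapsed cores of graphs [2, 8], and robustness to a few seeds has been studied in weighted threshold networks [4]. In those models a threshold is a fixed quantity. Here it scales with the current community, so a departure can make other users either more or less willing to stay. Our certificate of robustness is a variant of Morris's cohesive sets, and our example for $\theta<1/2$ adapts his contagion on a line [5].

Keeping half of a community resembles Alon's problem of finding a subdigraph on half the vertices with about half the minimum out-degree [1]. For general digraphs a deficit in degree is unavoidable [7], and it is at most of square-root order [9]. We need a *surplus*, and we must obtain it with a window, so our argument uses the geometry of the line.

## 2 A Model of Moderation and Population Shocks

We use the model of [3].

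**Users.** A population $P$ has users $1,\dots,n$ and a set $S_0$ of initial adopters. User $i$ has an interval $[l_i,r_i]$, a speech point $p_i\in[l_i,r_i]$ and a threshold $\theta_i$. She *likes* user $j$ if $p_j\in[l_i,r_i]$, and *dislikes* $j$ otherwise. Let $\mathrm{like}_i(Y)$ and $\mathrm{dis}_i(Y)$ count the users of $Y\setminus\{i\}$ whom she likes and dislikes. She is *content* with $Y$ if her *surplus*
$$(1-\theta_i)\,\mathrm{like}_i(Y)-\theta_i\,\mathrm{dis}_i(Y)$$
is nonnegative. This means that she likes at least a $\theta_i$ fraction of the others.

A set is *compatible* if all its users are content with it. It is *stable* if, in addition, no other eligible user is content with it. The size of a largest compatible set is $s_{\rm opt}(P)$.

**Windows and switching.** A window is a closed, possibly infinite, interval $I$. We identify it with the set of users who speak in it, and all other users are banned. The platform starts with $S_0\cap I$. Users then take turns in a *switching order* in which each appears infinitely often. After her turn, a user of $I$ is present exactly if she is content with the current set. Define
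$$s(P,I)=\min_{\text{orders}}\ \liminf_{t\to\infty}\ (\text{number of users present at time }t),\qquad s_{\rm win}(P)=\max_I s(P,I).$$

The value $s(P,I)$ is at most the size of a largest compatible subset of $I$. Indeed, an order can alternate between giving everyone a turn and letting discontent users leave until none remain.

**Shocks.** A *$k$-shock* makes at most $k$ deletions and insertions of users in total, after the window is chosen. Inserted users are arbitrary and start off the platform. Define
$$\tilde s_k(P)=\max_I\ \min_{\tilde P}\ s(\tilde P,I),$$
where $\tilde P$ ranges over the results of $k$-shocks. Each shock in our negative results either only deletes or only inserts, and the inserted users have the same threshold as everyone else.

Proposition A.1 of [3] states that $\tilde s_k(P)\ge(2\theta-1)s_{\rm opt}(P)-k$ when all thresholds are at least $\theta>1/2$. Hence
$$\tilde s_k(P)\ \ge\ (2\theta-1)\,s_{\rm win}(P)-k.\tag{1}$$
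The question is how far (1) can be improved. Throughout, implied constants depend only on $\theta$, and $x_+=\max\{x,0\}$.

## 3 How much can a single departure cost?

We begin with a platform that needs no moderation at all until one user leaves.

**Theorem 3.1.** *Fix $\theta\in(0,1)$. There are $\delta>0$ and infinitely many $N$ with the following property. For each integer $1\le q\le\delta N$, there is a population $P$ of $O(N^3/q^2)$ users, with distinct speech points and common threshold $\theta$, such that:*

1. *the initial adopters form a set of $N$ users that is stable without moderation, so $s_{\rm win}(P)\ge N$;*
2. *deleting one particular user gives a population $\tilde P$ with*
$$\tilde s_1(P)\le s_{\rm win}(\tilde P)\le(2\theta-1)_+N+O(q).$$

With $q=1$, the theorem shows that (1) is tight up to an additive constant for every fixed $k\ge1$. It also shows that for $\theta\le1/2$, no lower bound on $\tilde s_1(P)$ can tend to infinity with $s_{\rm win}(P)$. With $q=\lfloor\varepsilon N\rfloor$, the population has size $O(N/\varepsilon^2)$. So nearly the same collapse can strike a platform that hosts a constant fraction of all users.

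In the construction, a center that likes everyone is flanked by two wings whose members like only speech further inward. Two kinds of outsiders are interleaved with the wings. The first kind resemble wing members and fall just short of wanting to join. They enter if the window omits even one member. They then draw in the second kind, spoilers, who move outward in a wave, drive off the wing, and leave. Once the wings are gone, the center alone can start another wave. The platform therefore has no safe choice: a window containing every member is vulnerable to one deletion, and any other window starts the collapse itself.

The same gap occurs when the community is one that forms unaided under every switching order.

**Theorem 3.2.** *Fix $\theta\in(0,1)$. For infinitely many $N$, there is a population $P$ with $S_0=\varnothing$, distinct speech points and common threshold $\theta$, such that $s(P,\mathbb R)\ge N$, while deleting one particular user gives a population $\tilde P$ with $s_{\rm win}(\tilde P)\le(2\theta-1)_+N+O(1)$.*

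## 4 How robust is a platform that everyone has already joined?

Call a population *established* if its speech points are distinct and $S_0$ is compatible. We call the $N=|S_0|$ initial adopters *members* and the other $m=n-N$ users *outsiders*. An established population is *saturated* if $m=0$, in which case $s_{\rm win}(P)=n$.

Let $\Gamma_\theta(n,k)$ be the minimum of $\tilde s_k(P)$ over saturated populations with $n$ users and common threshold $\theta$.

**Theorem 4.1.** *For every $\theta\in(0,1)$ there is $\delta>0$ such that, for $4\le k\le\delta n$,*
$$\begin{aligned}
&\Gamma_\theta(n,k)=n-\tfrac{4\theta-1}{2\theta-1}\,k\pm O(1)&&\text{if }\theta>1/2,\\
&\Gamma_\theta(n,k)\le5&&\text{if }\theta=1/2,\\
&n/2-O(k)\le\Gamma_\theta(n,k)\le n/2+O(1)&&\text{if }\theta<1/2.
\end{aligned}$$

For $\theta>1/2$, this raises the fraction in (1) from $2\theta-1$ to $1$ and identifies the exact cost of each unit of shock. For $\theta<1/2$, it gives a guarantee where (1) gives none. The theorem follows from the next three propositions, since $\tilde s_k(P)$ is nonincreasing in $k$.

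### 4.1 Thresholds above one half: trimming both ends

**Proposition 4.2.** *Let $1/2<\theta<1$.*

*(i) Every established population whose thresholds are all at least $\theta$ satisfies*
$$\tilde s_k(P)\ge N-k-2\left\lceil\frac{\theta(k+m)}{2\theta-1}\right\rceil.$$

*(ii) There is $\delta>0$ such that, for $1\le k\le\delta n$,*
$$\Gamma_\theta(n,k)\le n-\frac{(4\theta-1)k-2}{2\theta-1}.$$

The platform bans the $t$ most extreme members at each end. Any remaining member who still dislikes part of the window has been relieved of $t$ users she dislikes, and has lost at most $t$ users she likes. Her surplus therefore rises by at least $(2\theta-1)t$. This rule does not require knowing anyone's interval.

### 4.2 Thresholds below one half: choosing a side

For tolerant users, the same trade can lower the surplus. The platform may instead have to give up one side of the community.

**Proposition 4.3.** *Let $0<\theta<1/2$.*

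*(i) For $k\ge1$, every established population with common threshold $\theta$ satisfies $\tilde s_k(P)\ge N/2-O(k+m)$.*

*(ii) For all $n\ge2$, we have $\Gamma_\theta(n,2)\le n/2+1+1/\theta$.*

For (i), we divide the members into two halves according to where they *listen*. Typically one half has surplus to spare. If neither does, the two halves overlap in a long stretch of speech. This overlap gives slack to the extreme members of one half, and a small trim at their end passes the slack to the rest of that half.

For (ii), users listen equally far in both directions. A user at the edge of a shrinking community hears only half of what she likes, so the edge keeps retreating until the community has halved.

Propositions 4.2(i) and 4.3(i) also show that for $\theta\ne1/2$, the collapse in Theorem 3.1 requires $\Omega(N)$ outsiders.

### 4.3 Threshold exactly one half: alternating majorities

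**Proposition 4.4.** *For all $n\ge2$, we have $\Gamma_{1/2}(n,4)\le5$.*

Here the population has a left camp and a right camp, and each user dislikes only the more extreme users of her own camp. When one camp outnumbers the other by two, its most moderate user leaves.

Three of the newcomers are agitators who like only the left camp. Their arrival drives out left moderates. One user then joins on the right, which makes the agitators leave. The right camp is now too large and loses its own moderates, after which the agitators return. Each cycle removes one user from each camp. Trimming does not help, because every window that meets both camps contains a population of the same form.

## 5 Conclusion and extensions

Knowing that a window performs well gives no better worst-case guarantee against shocks than (1). Knowing that nearly everyone is already present and content gives much more, provided that speech points are distinct and the common threshold is not $1/2$. Several questions remain.

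**Smaller shocks.** At $\theta=1/2$ our shock has four users. We do not know $\Gamma_{1/2}(n,k)$ for $1\le k\le3$.

**Heterogeneous users.** Proposition 4.2(i) allows different thresholds, while Proposition 4.3(i) uses a common one. Both use distinct speech points. It would be useful to know the corresponding fractions when many users share a speech point.

**Other switching orders.** The collapses in Section 3 and Proposition 4.4 use carefully chosen orders, as the definition of $s(P,I)$ permits. The price of robustness under random orders may be lower.

## References

[1] N. Alon. Splitting digraphs. *Combinatorics, Probability and Computing* 15 (2006), 933–937.

[2] K. Bhawalkar, J. Kleinberg, K. Lewi, T. Roughgarden and A. Sharma. Preventing unraveling in social networks: the anchored $k$-core problem. *SIAM Journal on Discrete Mathematics* 29 (2015).

[3] C. Dwork, C. Hays, J. Kleinberg and M. Raghavan. Content moderation and the formation of online communities: a theoretical framework. *ACM Web Conference*, 2024. Numbering follows arXiv:2310.10573.

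[4] P. Harris and C. M. Topaz. Institutional harm through threshold cascades. arXiv:2607.10726, 2026.

[5] S. Morris. Contagion. *Review of Economic Studies* 67 (2000), 57–78.

[6] T. C. Schelling. Dynamic models of segregation. *Journal of Mathematical Sociology* 1 (1971), 143–186.

[7] R. Steiner. Subdigraphs of prescribed size and outdegree. arXiv:2210.12699, 2022.

[8] F. Zhang, Y. Zhang, L. Qin, W. Zhang and X. Lin. Finding critical users for social network engagement: the collapsed $k$-core problem. *AAAI*, 2017.

[9] A square-root bound on the minimum out-degree deficit in prescribed-order subdigraphs. arXiv:2612.16770, 2026.

## A Deferred Proofs

### A.1 Proofs for Section 3

Put $\rho=(1-\theta)/\theta$, so that a user is content exactly when $\mathrm{dis}\le\rho\cdot\mathrm{like}$. Both theorems use the following layout.

**The layout.** Let $c_0=\lceil 2/(\theta^2(1-\theta))\rceil$. The parameters are integers $q\ge1$, $c\ge c_0q$, $R\ge2$, $T\ge1$ and $K\ge c+2q$. Set
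$$g=\lceil\theta(c+2q)\rceil,\qquad M=\lfloor K\max\{\rho,1/\rho\}\rfloor+1.$$
These choices give
$$g\le c,\qquad c+2q-g\le\rho g,\qquad 2q\le\rho g,\qquad \rho q<g,\qquad K\le\rho M,\qquad \rho K<M.\tag{2}$$

All speech points are distinct. In the middle are $c$ *center* users who like everyone. On each side, reading outward from the center, we place the groups
$$F_0,\ F_1,\ X_1,\ F_2,\ X_2,\ \dots,\ F_T,\ X_T.$$
Each block $F_j$ has $M$ *spoilers*, and each $X_j$ has $q$ *regulars*. The outer endpoint of a side user's interval is her own speech point, so she dislikes everyone further out on her side. The inner endpoints are as follows.

- For $F_0$, it is the $g$th center user, counted from that side.
- For $F_j$ with $j\ge1$, it is the innermost user of $F_{\max\{0,j-R+1\}}$ on that side.
- For regulars, it will be chosen separately for each theorem.

Thus a spoiler in $F_j$ with $j\ge1$ likes all of $F_{j-1}$ and no center user. The regulars she likes are those in the groups $X_i$ on her side with $j-R<i<j$. No spoiler likes anyone on the opposite side.

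Given a window $I$, call a side *long* if $I$ contains its whole block $F_1$. Call $I$ *wide* if it has a long side and contains at least $g$ center users. In a wide window, a side that is not long contributes only spoilers.

On a long side of a wide window, let $F_J$ be the outermost block contained in $I$, and call the users of $X_J\cap I$ *guards*. Beyond the guards, $I$ contains at most part of $F_{J+1}$. A state is *quiet* if it consists of all center users in $I$ and some, possibly none, of the guards.

**Lemma A.1 (sweeping a side).** *Let $I$ be wide. Suppose that all its center users are present, at most $K$ non-spoilers are present, and the spoilers present are exactly one block $F_j$ on a long side. Then some finite sequence of turns removes all spoilers and all non-guard regulars of that side, and moves no one else. The sequence gives a turn to every spoiler in $I$ and to every non-guard regular of that side in $I$.*

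*Proof.* Within a block, we always give turns from the inside out.

While $j<J$, give turns to $F_{j+1}$. Each of its users likes all spoilers present, of whom there are at least $M$, and dislikes at most $K\le\rho M$ users. So she joins. Then give turns to $F_j$. At her turn, each of its users likes no spoiler present and dislikes at least $M>\rho K$ users. So she leaves. Repeating this, we reach a state in which the spoilers present are exactly $F_J$.

Next give a turn to every user between the center and $F_J$, and to every spoiler of the opposite side in $I$. Each dislikes all of $F_J$ and likes at most $K$ users present. So she leaves or stays out.

Now give turns to $F_J$. Since $J\ge1$, each of its users likes nobody present at her turn. She dislikes the center, so she leaves. Finally give turns to any users of $F_{J+1}\cap I$. Each likes at most $q$ users present and dislikes at least $g>\rho q$, so she stays out. ∎

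**Lemma A.2.** *If $I$ is not wide, or if $I$ is wide and some sequence of turns reaches a quiet state, then $s(P,I)\le c+2q+1+1/\theta$.*

*Proof.* Suppose $I$ is not wide. It suffices to bound the size of a compatible set $Y\subseteq I$. If $Y$ has no side user, then $|Y|\le c$. Otherwise, consider the innermost user of $Y$ on some side.

- If $I$ has fewer than $g$ center users, it misses part of the center and so meets only one side. This user then likes fewer than $g$ others in $Y$.
- If $I$ has at least $g$ center users, neither side is long. This user is then a spoiler and likes at most $g$ others in $Y$.

In both cases $\theta(|Y|-1)\le g<\theta(c+2q)+1$, as required.

Suppose $I$ is wide, and start from a quiet state. Give turns to the center users and the guards. The state remains quiet. Then, for each long side in turn, give turns to $F_0$ from the inside out. Each of these spoilers likes at least $g$ users present and dislikes at most $c+2q-g\le\rho g$, so she joins. Lemma A.1 returns us to a quiet state.

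This round gives a turn to every user of $I$. Repeating it forever produces infinitely many quiet states, and each has at most $c+2q$ users. ∎

**Proof of Theorem 3.1.** For a large integer $e$, let $N=\lfloor e/\theta\rfloor+1$. Then
$$\theta(N-1)\le e<\theta N.\tag{3}$$
Let $w$ be the largest integer with $wq\le N-e$ and $N-2wq\ge c_0q$, and put $c=N-2wq$. If $\delta$ is small enough, then $w\ge2$ and $q\le e$. It follows that $c+2q\le N-1$, and so $g\le e$. The maximality of $w$ gives
$$c\le(2\theta-1)_+N+(c_0+2)q.\tag{4}$$

Use the layout with $R=\lceil N/(\rho q)\rceil+1$, $T=wR$ and $K=N+Rq$. Since $M=O(N)$ and $T=O(N^2/q^2)$, there are $O(N^3/q^2)$ users.

The initial adopters, whom we call members, are the center users and the groups $X_R,X_{2R},\dots,X_{wR}$ on both sides. There are $N$ of them. Each regular's interval extends inward to the $e$th member other than herself. That member exists because the center and the opposite side contain $c+wq\ge e$ members.

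*Before the shock.* Every member likes at least $e$ other members. An outsider who is a regular likes exactly $e$ members. A spoiler in $F_0$ likes $g\le e$ members, and any other spoiler likes at most $q\le e$. By (3), the set of members is stable.

*After the shock.* Delete the leftmost user, who is a member. Each window for $\tilde P$ admits the same users as some window for $P$ that omits her. By Lemma A.2 and (4), it suffices to reach a quiet state in every wide window $I$ for $P$ that contains at most $N-1$ members.

We treat the sides that have members in $I$ one at a time. Such a side is long. Before we treat it, the platform will consist only of members, including all the members in $I$ of the center and of this side.

Let $X_{aR}$ be the outermost group of members on this side that meets $I$. Give turns to $X_{(a-1)R+1},\dots,X_{aR-1}$ from the inside out. We claim that all these regulars join. Each likes the ones who have just joined, so it is enough to check that she is content with the members present.

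- If all $e$ members she likes are present, this follows from (3), since at most $N-1$ members are present.
- Otherwise she likes an absent member. That member lies beyond the far end of $I$, or lies on an opposite side that we have already swept. Either way, she likes all center users in $I$. Among those present she dislikes only users of $X_{aR}$ and possibly guards of the opposite side. She is content because $2q\le\rho g$.

Now give turns to $F_{aR}$ from the inside out. Each of these spoilers likes the $(R-1)q\ge N/\rho$ regulars who just joined, and among those present she dislikes only members. So she joins. At most $K$ non-spoilers are present, and we apply Lemma A.1.

Since $J\ge aR$, none of the regulars who just joined is a guard. So the platform again consists only of members, and on this side only guards remain. After we treat each side that has members in $I$, the state is quiet. ∎

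**Proof of Theorem 3.2.** Choose $c\ge c_0$ of the form $\lfloor g/\theta\rfloor-2$ for an integer $g$. Then $g=\lceil\theta(c+2)\rceil$ and $g<\theta(c+3)$.

If $\theta\le1/2$, fix one such $c$ and let $T$ be arbitrarily large. If $\theta>1/2$, let $c$ be arbitrarily large and put $T=\lfloor(\rho c-1)/(1-\rho)\rfloor+1$. In both cases,
$$i+1\le\rho(c+i)\qquad\text{for }0\le i<T.\tag{5}$$
Put $N=c+2T+1$. Then $c\le(2\theta-1)_+N+O(1)$, where for $\theta>1/2$ we use $(1-\rho)/(1+\rho)=2\theta-1$.

Let $\tilde P$ be the layout with $q=1$, $R=2$, $K=c+2$ and $S_0=\varnothing$. Each regular's interval extends inward past the far end of the population. Under any wide window, letting the center users join first gives a quiet state. Lemma A.2 yields $s_{\rm win}(\tilde P)\le c+O(1)$.

Obtain $P$ by adding a user $z$ at the far left who likes everyone and is liked by the center and the right regulars. Fix any switching order, with no moderation. The center users and $z$ join permanently. The outermost regular on each side dislikes at most one user, so by (5) both then join permanently.

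From then on, every spoiler sees at least $c+3$ other users. Once all spoilers further inward on her side have left permanently, she likes at most $g<\theta(c+3)$ users present. She is then permanently absent after her next turn. By induction outward, all spoilers are eventually absent for good.

Finally, suppose the $i<T$ outermost regulars on each side are permanently present. The next regular on either side dislikes at most $i+1$ users present and likes at least $c+i$. By (5), she joins permanently. Hence $s(P,\mathbb R)\ge N$. ∎

### A.2 Proofs for Section 4

Number the members $1,\dots,N$ from left to right, and put $\kappa=k+m$. Both positive results use the following certificate.

**Lemma A.3.** *Let $I$ be a window, $W=S_0\cap I$ and $C\subseteq W$. Suppose that every $i\in C$ satisfies either $I\subseteq[l_i,r_i]$ or*
$$(1-\theta_i)\,\mathrm{like}_i(C)-\theta_i\,\mathrm{dis}_i(W)\ \ge\ \kappa\max\{\theta_i,1-\theta_i\}.\tag{6}$$
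*Then $\tilde s_k(P)\ge|C|-k$.*

*Proof.* Suppose the shock deletes $k_1$ users and inserts $k_2$. As long as all undeleted users of $C$ are present, each such user $i$ likes at least $\mathrm{like}_i(C)-k_1$ users present and dislikes at most $\mathrm{dis}_i(W)+m+k_2$. So she is content if (6) holds. If $I\subseteq[l_i,r_i]$, she is always content. Hence no undeleted user of $C$ can be the first of them to leave. ∎

**Proof of Proposition 4.2(i).** Let $t=\lceil\theta\kappa/(2\theta-1)\rceil$. We may assume $N>2t$. Take $I=[p_{t+1},p_{N-t}]$ and $C=W=S_0\cap I$.

Suppose the interval of $i\in C$ does not contain $I$. Then she dislikes all $t$ banned members at one end, and she likes at most $t$ banned members in total. Her surplus with $S_0$ was nonnegative, so her surplus with $C$ is at least
$$\theta_it-(1-\theta_i)t=(2\theta_i-1)t\ge\theta_i\kappa.$$
The last step holds because $(2x-1)/x$ is increasing. Lemma A.3 gives $\tilde s_k(P)\ge N-2t-k$. ∎

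**Proof of Proposition 4.2(ii).** Let $p_i=i$, $d=\lceil\theta(n-1)\rceil$ and $w=n-1-d$. There are at least $(2\theta-1)n$ users among $w+1,\dots,n-w$. Split them as evenly as possible into a group $A$ with interval $[w+1,n]$ and a group $B$ with interval $[1,n-w]$. All other users have interval $[1,n]$. With everyone present, users in $A\cup B$ have surplus $d-\theta(n-1)\in[0,1)$. So taking $S_0=[n]$ gives a saturated population.

Consider a window that admits some user and bans $a$ users on the left and $b$ on the right. If $(2\theta-1)(a+b)>2\theta k-2$, delete $k$ admitted users, or all of them if there are fewer. This gives the claimed bound.

Otherwise $a,b<w$, provided $\delta$ is small. The initial surpluses in $A$ and $B$ are less than
$$1+\theta a-(1-\theta)b\qquad\text{and}\qquad 1+\theta b-(1-\theta)a.$$
These two bounds sum to at most $2\theta k$. By symmetry, assume that the surplus in $A$ is less than $\theta k$.

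Insert $k$ users with interval $[1,n]$ and speech points in $(w,w+1)$, and let them join. Every admitted user whom $A$ dislikes is now permanently present. The users of $A$ are discontent even if all the admitted users they like are present, so they leave permanently. At most $n+k-|A|$ users remain, which is below the claimed bound for small $\delta$. ∎

**Proof of Proposition 4.3(i).** Put $\gamma=\min\{\theta,1-2\theta\}$ and $t_0=\lceil(2\kappa+2)/\theta\rceil$. We may assume $\gamma N\ge7t_0$, since otherwise $N=O(\kappa)$ and the claim is trivial.

Let $d=\lceil\theta(N-1)\rceil$. Each member $i$ likes at least $d$ other members. So we can choose a run of consecutive members
$$B_i=\{v_i+1,\dots,v_i+d+1\}$$
that contains $i$ and lies within her interval.

Sort the members by $v_i$ and split them into sets $A$ and $A'$, each of size at least $(N-1)/2$. Choose an integer $y$ with $v_i\le y$ on $A$ and $v_i\ge y$ on $A'$. Put
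$$y'=N-1-d-y,\qquad H=(1-\theta)(N-1)/2.$$
Then $y+y'\le2H$. Reflecting the line exchanges $(A,y)$ with $(A',y')$.

For $t\in\{0,t_0\}$, consider the window whose members are $W=\{t+1,\dots,y+d+1\}$, and let $C=A\cap W$. For $i\in A$ we have $B_i\subseteq\{1,\dots,y+d+1\}$. Therefore
$$|C|\ge(N-1)/2-t,\qquad |W\setminus B_i|\le y-\min\{t,v_i\}.$$
For $i\in C$, let $E_i=|(A'\cap W)\setminus B_i|$. Then
$$\mathrm{like}_i(C)\ge|C|-1-|W\setminus B_i|+E_i,\qquad \mathrm{dis}_i(W)\le|W\setminus B_i|.$$
The left side of (6) is thus at least $(1-\theta)(|C|-1+E_i)-|W\setminus B_i|$, which is at least
$$H-y-1-(1-\theta)t+\min\{t,v_i\}+(1-\theta)E_i.\tag{7}$$
It suffices to make (7) at least $\kappa$ for all $i\in C$. Lemma A.3 then gives $\tilde s_k(P)\ge(N-1)/2-t_0-k$.

*Case 1: $\min\{y,y'\}\le H-\kappa-1$.* By reflection, assume the minimum is $y$. Taking $t=0$ makes (7) at least $\kappa$.

*Case 2: both $y$ and $y'$ exceed $H-\kappa-1$.* Then both are less than $H+\kappa+1$. Take $t=t_0$. Let $Z$ be the set of members that remain after discarding the first $\max\{y,t+d\}$ and the last $\max\{y',t+d\}$. We have
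$$|Z|\ \ge\ N-2\max\{H+\kappa+1,\ t+d\}\ \ge\ \gamma N-3t\ \ge\ 4t.$$
The definition of $Z$ is symmetric under reflection, so we may assume $|Z\cap A'|\ge2t$. Note that $Z\subseteq W$ and $H-y-1>-\kappa-2$.

If $v_i\ge t$, then (7) is at least $-\kappa-2+\theta t\ge\kappa$.

If $v_i<t$, then $B_i\subseteq\{1,\dots,t+d\}$ is disjoint from $Z$, so $E_i\ge2t$. Then (7) is at least $-\kappa-2+(1-\theta)t\ge\kappa$. ∎

**Proof of Proposition 4.3(ii).** Let $d=\lceil\theta(n-1)\rceil$ and $h=\lceil d/2\rceil$. User $i$ speaks at $i$ and has interval
$$\big[\min\{i-h,\ n-d\},\ \max\{i+h,\ d+1\}\big].$$
Every user likes at least $d$ others, so taking $S_0=[n]$ gives a saturated population. It is symmetric under reflection. Put $n^*=\lfloor h/\theta\rfloor+1$, which is at most $n/2+1+1/\theta$.

Suppose a window bans $a$ users on the left and $b$ on the right. By symmetry, assume $a\ge b$. Delete the two leftmost admitted users, or all of them if there are fewer. If at most $n^*$ admitted users remain, we are done.

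Otherwise, consider any state $\{x+1,\dots,n-b\}$ with $x\ge b+2$ and size $\nu=n-x-b>n^*$. Its leftmost user likes at most $\max\{h,d-x\}$ others present. We have $h<\theta(\nu-1)$ by the choice of $n^*$. Also $\theta(x+b)\le x-1$, so
$$d-x<\theta(n-1)+1-x\le\theta(\nu-1).$$
Hence the leftmost user leaves. Continue until $n^*$ users remain.

This state is stable. It is a run of at least $h+1$ users, so each of them likes at least $h\ge\theta(n^*-1)$ others. The last user to leave is discontent with it. Right endpoints are nondecreasing in $i$, so those who left earlier like no more of it than she does. ∎

**Proof of Proposition 4.4.** Let $p_i=i$ and $h=\lceil n/2\rceil$. A *left* user $i\le h$ has interval $[i,n]$, and a *right* user $i>h$ has interval $[1,i]$. Every user likes at least as many others as she dislikes, so taking $S_0=[n]$ gives a saturated population.

Suppose a window admits $a$ left users and $b$ right users. The argument is symmetric, so assume $a\ge b$. In a compatible subset of the window, the innermost left user dislikes all the other left users and likes at most $b$ users. Such a set therefore has at most $2b+1$ users. This settles the case $b\le2$.

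For $b\ge3$, insert four users. One is a new innermost right user, with speech point $h+\frac12$ and interval $[1,h+\frac12]$. The other three are *agitators*, with interval $[1,h]$ and speech points strictly between the two leftmost admitted users.

For $L,R\ge1$, write $(L,\tau,R)$ for the state consisting of the $L$ outermost admitted left users, $\tau$ agitators, and the $R$ outermost admitted right users. Put $\Delta=L+\tau-R$. Counting liked and disliked users gives the following rules.

| User | If absent, joins exactly when | If present, leaves exactly when |
|---|:-:|:-:|
| Left | $\Delta\le0$ | $\Delta\ge2$ (for the innermost one, if $L\ge2$) |
| Right | $\Delta\ge0$ | $\Delta\le-2$ (for the innermost one) |
| Agitator | $\Delta\ge0$ | $\Delta\le0$ |

For $3\le j\le b$ and $j\le L\le a$, these rules permit the sequence
$$\begin{aligned}
(L,0,j)&\to(L,3,j)\to(j-2,3,j)\to(j-2,3,j+1)\\
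&\to(j-2,0,j+1)\to(j-2,0,j-1)\to(j-1,0,j-1).
\end{aligned}\tag{8}$$
The successive values of $\Delta$ are $L-j,\ L-j+3,\ 1,\ 0,\ -3,\ -1,\ 0$. The inserted right user makes the third step possible when $j=b$.

The platform starts at $(a,0,b)$, and repeated use of (8) takes it to $(2,0,2)$. From there, move to $(3,0,2)$ and then $(3,0,3)$, and return to $(2,0,2)$ by (8). Repeat this cycle forever.

We can give every admitted user a turn in each cycle without changing it. The agitators and the third left user already move. The other absent left users stay out at $(3,0,2)$. All absent right users stay out at $(1,0,2)$. The four users present at $(2,0,2)$ stay in. We therefore have a valid switching order under which the platform has at most four users infinitely often. ∎
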